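# Equivariance of the Heisenberg phase lift via counting along fibres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristinelli, Pai, Brune and Iglesias represent a complex signal by a probability measure on the reduced Heisenberg group, carried by the phase graph of its short-time Fourier transform. Their main theorem states that the Schrödinger action on the signal or on the window translates this measure on the left or on the right. We give a shorter proof. Although the measure is singular, it is obtained by summing a fixed function of one matrix coefficient along each phase circle and integrating over the plane. All six parts of the theorem then follow from a single substitution, for an arbitrary Borel cutoff and with no regularity of the window.

## 1 Introduction

The short-time Fourier transform (STFT) records an amplitude and a phase at each point of the time-frequency plane. For a signal $f$ and a window $\psi$ in $L^2(\mathbb R;\mathbb C)$, it is

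$$
G_\psi f(t,\omega)=\int_{\mathbb R}f(\tau)\,\overline{\psi(\tau-t)}\,e^{-i\omega(\tau-t)}\,d\tau=A_f^\psi(t,\omega)\,e^{i\Theta_f^\psi(t,\omega)},\qquad A_f^\psi=|G_\psi f|.
$$

In [3], Cristinelli, Pai, Brune and Iglesias place a thresholded and normalized amplitude on the graph of the phase. This produces a probability measure $\mu_f^\psi$ on the reduced Heisenberg group $\mathring{\mathbb H}$. Their main theorem [3, Theorem 4.5] says that $\mu_f^\psi$ is unchanged by positive scaling of $f$ and is equivariant under the Schrödinger action on $f$ and on $\psi$.

The proof in [3], the only earlier one we know, is elementary and follows the construction of the measure step by step. It starts from the covariance of the matrix coefficient $\langle f,U_x\psi\rangle$, also found in [4, (8)–(9)], and writes a group translation as a planar shift together with a phase shear. Taking moduli gives transformation rules for the amplitude, cutoff, weight, normalizing constant and density. Taking arguments gives rules for the phase and its graph. These are recombined against test functions [3, Lemma 4.4], and scaling is treated separately.

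For absolutely continuous lifts there is a quicker argument, since a covariant density times an invariant measure is covariant. Bon, Pai, Bellaard, Mula and Duits [1, (2.28)] argue in this way on the roto-translation group, with the positive part of a matrix coefficient as density. The same mechanism underlies covariant phase-space observables [2]. It does not apply directly to $\mu_f^\psi$, which is singular with respect to Haar measure.

Our observation is that it does apply once arc length on the phase circles is replaced by counting measure. Counting along fibres is a classical device, familiar from the multiplicity function of geometric measure theory [5, §2.10]. We combine it with the fact that the phase graph is the set where the matrix coefficient is positive. That fact appears in the proof of [3, Lemma 4.15], where it is used to study the regularity of the graph.

**Contributions:**

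1. *A formula for the lift.* We express $\mu_f^\psi$ through the normalized matrix coefficient alone (Lemma 3.2).
2. *Equivariance by one substitution.* We prove a two-sided identity containing all six assertions of [3, Theorem 4.5] (Theorem 3.3). None of the intermediate transformation rules above is needed, and the phase shear never appears. The proof uses no result from [3].

Section 2 fixes notation. Section 3 contains the formula, the proof of the theorem, and two further uses of the argument.

## 2 The Heisenberg group

In this section we recall the standard objects, with the conventions of [3].

### 2.1 The reduced group

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The reduced Heisenberg group is $\mathring{\mathbb H}=\mathbb R^2\times\mathbb T$ with the product

$$
(t,\omega,\phi)\star(t',\omega',\phi')=(t+t',\ \omega+\omega',\ \phi+\phi'+\omega t').
$$

We write $L_hx=h\star x$ and $R_hx=x\star h$. The projection $\operatorname{pr}(t,\omega,\phi)=(t,\omega)$ is a homomorphism onto $(\mathbb R^2,+)$, and its fibres are the phase circles.

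### 2.2 The action on signals

The Schrödinger representation on $L^2(\mathbb R;\mathbb C)$ is

$$
U_{(t,\omega,\phi)}f(\tau)=e^{i\phi}e^{i\omega(\tau-t)}f(\tau-t).
$$

Each $U_x$ is unitary, and $U_xU_y=U_{x\star y}$ because $\omega(\tau-t)=\omega t'+\omega(\tau-t-t')$. Phase rotation, modulation and time translation are the special cases $P_\theta=U_{(0,0,\theta)}$, $M_\eta=U_{(0,\eta,0)}$ and $T_s=U_{(s,0,0)}$.

Inner products are conjugate-linear in the second argument, so for $z\in\mathbb R^2$ and $\phi\in\mathbb T$,

$$
\langle f,U_{(z,\phi)}\psi\rangle=e^{-i\phi}\,G_\psi f(z). \tag{1}
$$

Translations and modulations are strongly continuous on $L^2$. Hence $G_\psi f$ is continuous, and so is its phase $\Theta_f^\psi\colon\{A_f^\psi>0\}\to\mathbb T$.

## 3 Measure representations of signals

Throughout this section, $f,\psi\in L^2(\mathbb R;\mathbb C)\setminus\{0\}$ and $\chi\colon[0,\infty)\to[0,1]$ is a fixed Borel function. This includes all the cutoffs of [3], namely $\chi\equiv1$ and, for $0<\epsilon<1/2$, the functions $\mathbf 1_{(\epsilon,\infty)}(a)$ and $\min\{1,\max\{0,(a-\epsilon)/\epsilon\}\}$.

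### 3.1 A formula for the phase lift

**Definition 3.1** ([3, Section 4.1]). Write $A=A_f^\psi$, $\Theta=\Theta_f^\psi$, $N=\|f\|_2\|\psi\|_2$ and $w=A\,\chi(A/N)$. The *phase lift* is defined when $E=\int_{\mathbb R^2}w\,dz$ satisfies $0<E<\infty$, and is then the probability measure

$$
\mu_f^\psi(B)=\frac1E\int_{\{A>0\}}\mathbf 1_B\big(z,\Theta(z)\big)\,w(z)\,dz,\qquad B\subset\mathring{\mathbb H}\ \text{Borel}.
$$

Let $\kappa\colon\mathbb C\to[0,\infty)$ be given by $\kappa(a)=a\chi(a)$ for real $a>0$, and by $\kappa=0$ elsewhere. Set

$$
D_f^\psi(x)=\kappa\!\left(\frac{\langle f,U_x\psi\rangle}{\|f\|_2\|\psi\|_2}\right),\qquad
\nu_f^\psi(B)=\int_{\mathbb R^2}\ \sum_{\substack{x\in B\\ \operatorname{pr}x=z}}D_f^\psi(x)\ dz. \tag{2}
$$

**Lemma 3.2.** *Formula (2) defines a Borel measure $\nu_f^\psi$. The lift $\mu_f^\psi$ is defined exactly when this measure is finite and nonzero, and then $\mu_f^\psi=\nu_f^\psi/\nu_f^\psi(\mathring{\mathbb H})$.*

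*Proof.* By (1), $\langle f,U_{(z,\phi)}\psi\rangle$ is a positive real number exactly when $A(z)>0$ and $\phi=\Theta(z)$, in which case it equals $A(z)$. So the sum in (2) has at most one nonzero term. It equals $N^{-1}\mathbf 1_B(z,\Theta(z))\,w(z)$ on $\{A>0\}$ and $0$ elsewhere. This is a Borel function of $z$, and comparison with Definition 3.1 gives the claims. ∎

### 3.2 Equivariance of the lift

**Theorem 3.3.** *Let $c>0$ and $h,k\in\mathring{\mathbb H}$, and put $\Phi(x)=h\star x\star k^{-1}$. If one of the two lifts below is defined, so is the other, and*

$$
\mu_{cU_hf}^{U_k\psi}=\Phi_\#\,\mu_f^\psi. \tag{3}
$$

*In particular, the six assertions of [3, Theorem 4.5] hold:*

1. **Scaling:** $\mu^\psi_{cf}=\mu^\psi_f$.
2. **Phase rotation:** $\mu^\psi_{P_\theta f}=(L_{(0,0,\theta)})_\#\mu^\psi_f$ *for* $\theta\in\mathbb T$.
3. **Modulation:** $\mu^\psi_{M_\eta f}=(L_{(0,\eta,0)})_\#\mu^\psi_f$ *for* $\eta\in\mathbb R$.
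4. **Time translation:** $\mu^\psi_{T_sf}=(L_{(s,0,0)})_\#\mu^\psi_f$ *for* $s\in\mathbb R$.
5. **Action on the signal:** $\mu^\psi_{U_hf}=(L_h)_\#\mu^\psi_f$.
6. **Action on the window:** $\mu^\psi_f=(R_k)_\#\mu_f^{U_k\psi}$.

*Proof.* Put $f'=cU_hf$ and $\psi'=U_k\psi$. Since $U_{\Phi(x)}\psi'=U_hU_x\psi$, unitarity gives

$$
\frac{\langle f',U_{\Phi(x)}\psi'\rangle}{\|f'\|_2\|\psi'\|_2}=\frac{\langle f,U_x\psi\rangle}{\|f\|_2\|\psi\|_2}, \tag{4}
$$

so $D_{f'}^{\psi'}\circ\Phi=D_f^\psi$. The homeomorphism $\Phi$ satisfies $\operatorname{pr}\Phi(x)=\operatorname{pr}x+v$ with $v=\operatorname{pr}h-\operatorname{pr}k$. Shifting $z$ by $v$ in (2) and substituting $y=\Phi(x)$, we get

$$
\nu_{f'}^{\psi'}(B)=\int_{\mathbb R^2}\sum_{\substack{y\in B\\ \operatorname{pr}y=z+v}}D_{f'}^{\psi'}(y)\,dz
=\int_{\mathbb R^2}\sum_{\substack{x\in\Phi^{-1}(B)\\ \operatorname{pr}x=z}}D_f^\psi(x)\,dz
=\nu_f^\psi\big(\Phi^{-1}(B)\big).
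$$

In particular the total masses agree, and Lemma 3.2 yields (3). Assertions 1–5 are cases of (3) with $k$ the identity. For assertion 6, take $c=1$ and $h$ the identity, and push forward by $R_k$. ∎

The Wasserstein invariance of [3, Corollary 4.6] follows as in [1, Lemma 3.1].

**Corollary 3.4.** *Let $W_p$, $p\ge1$, be the Wasserstein distance of a left-invariant Borel metric on $\mathring{\mathbb H}$. If $\mu_f^\psi$ and $\mu_g^\psi$ are defined and have finite $p$-th moments, then $W_p(\mu^\psi_{U_hf},\mu^\psi_{U_hg})=W_p(\mu^\psi_f,\mu^\psi_g)$ for all $h\in\mathring{\mathbb H}$.*

*Proof.* By assertion 5, pushing forward by $L_h\times L_h$ is a bijection between the couplings of the two pairs. It preserves the cost because the metric is left-invariant. ∎

### 3.3 Other symmetries and discretization

The following remarks are not needed for the theorem.

**Remark 3.5** (Fourier transform). The substitution works for any homeomorphism that matches the two functions $D$ and covers an area-preserving affine map of the plane. For example, let $\hat f(\xi)=(2\pi)^{-1/2}\int f(\tau)e^{-i\xi\tau}d\tau$ and $J(t,\omega,\phi)=(\omega,-t,\phi-t\omega)$. For $x=(t,\omega,\phi)$,

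$$
\widehat{U_x\psi}(\xi)=e^{i\phi}e^{-it\xi}\hat\psi(\xi-\omega)=U_{J(x)}\hat\psi(\xi).
$$

Plancherel's theorem gives $D_{\hat f}^{\hat\psi}\circ J=D_f^\psi$, and $J$ covers a rotation of the plane. Hence $\mu_{\hat f}^{\hat\psi}=J_\#\mu_f^\psi$. This is the form taken on lifts by the fundamental identity of time-frequency analysis [6, §3.1].

**Remark 3.6** (Lattices). Let $\Delta\phi=2\pi/N_\phi$ with $N_\phi\ge2$ an integer, and let $\Delta t,\Delta\omega>0$ satisfy $\Delta t\,\Delta\omega\in\Delta\phi\,\mathbb Z$. Then $\mathcal L=\Delta t\,\mathbb Z\times\Delta\omega\,\mathbb Z\times(\Delta\phi\,\mathbb Z/2\pi\mathbb Z)$ is a subgroup of $\mathring{\mathbb H}$.

The discrete lift of [3, Section 5.2] divides each weight $w(z)$ linearly between the two phase bins adjacent to $\Theta(z)$. On the untruncated lattice, (1) shows that its mass at $x\in\mathcal L$ is proportional to $\kappa_\Delta(\langle f,U_x\psi\rangle/N)$, where

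$$
\kappa_\Delta(ae^{i\alpha})=a\,\chi(a)\max\{0,\,1-|\alpha|/\Delta\phi\},\qquad a\ge0,\ |\alpha|\le\pi.
$$

For $h,k\in\mathcal L$, the map $\Phi$ permutes $\mathcal L$. Thus (4) alone proves (3) for the discrete lift, whenever its total weight is finite and positive. The case of the action on the signal is the exact lattice equivariance stated in [3].
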